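\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\LTL}{\ensuremath{\mathrm{LTL}}}
\newcommand{\QPTL}{\ensuremath{\mathrm{QPTL}}}
\newcommand{\teamltl}{\ensuremath{\mathrm{TeamLTL}^l}}
\newcommand{\full}{\ensuremath{\mathrm{TeamLTL}^l({\sim})}}
\newcommand{\hyltl}{\ensuremath{\mathrm{HyperLTL}}}
\newcommand{\hqptl}{\ensuremath{\mathrm{HyperQPTL}}}
\newcommand{\BC}[1]{\mathrm{BC}(#1)}
\newcommand{\PBC}[1]{\mathrm{PBC}(#1)}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\X}{\mathop{\mathsf{X}}\nolimits}
\newcommand{\G}{\mathop{\mathsf{G}}\nolimits}
\newcommand{\F}{\mathop{\mathsf{F}}\nolimits}
\newcommand{\E}{\mathop{\mathsf{E}}\nolimits}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\clor}{\varovee}
\newcommand{\cneg}{{\sim}}
\newcommand{\dfn}{\mathrel{\mathop:}=}
\newcommand{\proj}{{\upharpoonright}}
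\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Suf}{\mathrm{Suf}}
\newcommand{\most}{\mathsf{most}}
\newcommand{\seg}{\mathsf{seg}}
\newcommand{\pair}{\mathsf{pair}}
\newcommand{\tri}{\mathsf{tri}}
\newcommand{\pat}{\mathsf{pat}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\All}{\mathrm{All}}

\begin{document}

\title{On the Expressivity of Asynchronous TeamLTL with Boolean Negation, HyperLTL and HyperQPTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hyperproperties can be specified by adding trace quantifiers to a temporal logic, as in HyperLTL and HyperQPTL, or by evaluating formulae on sets of traces, as in TeamLTL. Kontinen, Sandstr\"om and Virtema proved that, under the asynchronous lax semantics, the left-downward closed fragment of TeamLTL with the Boolean negation is exactly as expressive as the Boolean closure of one-variable HyperLTL. They asked what happens without this restriction. We show that the unrestricted logic defines every $\omega$-regular trace property. Call a formula local if its truth depends only on the projection of the team to some fixed finite set of propositions; all sentences of HyperLTL and HyperQPTL have this property. Our main result is that, over a countably infinite set of propositions, the local formulae of the unrestricted logic are exactly as expressive as the Boolean closure of HyperQPTL with a single, outermost, universal trace quantifier. Locality cannot be omitted, because the Until-operator can count traces. We also extend the correspondence with HyperLTL to a fragment in which the Global-operator is unrestricted, and we show that some flat formulae of the full logic are not expressible in TeamLTL with the Boolean disjunction.
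\end{abstract}

\section{Introduction}

Since the work of Pnueli~\cite{Pnueli}, linear temporal logic (\LTL) has been a standard language for specifying reactive systems. An \LTL-formula speaks about one execution, or trace, at a time. Many requirements, notably in information flow security, compare several executions and are thus properties of sets of traces. Following Clarkson and Schneider~\cite{CS}, they are called \emph{hyperproperties}.

One way to specify hyperproperties is to quantify over traces. Applied to \LTL{} this gives \hyltl~\cite{CFKMRS}, and applied to quantified propositional temporal logic (\QPTL) it gives \hqptl~\cite{Rabe,CFHH}. Another way is \emph{team semantics}, in which a formula is evaluated directly on a set of traces. Krebs et al.~\cite{KMVZ} introduced a synchronous and an asynchronous team semantics for \LTL. For the synchronous one, Virtema et al.~\cite{VHFKY} compared several extensions with hyperlogics, and L\"uck~\cite{Luck} showed that the Boolean negation $\cneg$ makes satisfiability and model checking as hard as third-order arithmetic. Kontinen and Sandstr\"om~\cite{KS} related both semantics to first-order team logic.

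This article concerns the asynchronous \emph{lax}, or set-based, semantics $\teamltl$ of Kontinen, Sandstr\"om and Virtema~\cite{KSV23}. Using the normal forms obtained there, the same authors proved in~\cite{KSV24} that
\begin{align*}
\teamltl(\clor)&\equiv\PBC{\forall\hyltl},\\
\text{left-dc--}\full&\equiv\BC{\forall\hyltl}.
\end{align*}
Here $\clor$ is the Boolean disjunction, $\forall\hyltl$ allows one universal trace quantifier, and (P)BC denotes the (positive) Boolean closure. The left-downward closed fragment admits only $\teamltl(\clor)$-formulae under $\G$ and on the left of $\U$. Two questions were left open in~\cite{KSV24}. Is there a similar correspondence for the full logic \full, or at least for a larger fragment? And is $\teamltl(\clor)$ the downward closed fragment of the full logic?

\textbf{Our contribution.}
The truth of a \hyltl- or \hqptl-sentence depends only on the projection of the team to finitely many propositions. We call this \emph{locality}. Only local formulae can therefore take part in a correspondence with these logics. Our main result (Theorem~\ref{thm:main}) determines their expressive power, with no restriction on the syntax: over a countably infinite set of propositions,
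\[
\text{local--}\full\equiv\BC{\forall\hqptl}.
\]
The main step is to show that \full{} defines every $\omega$-regular trace property, although it has no propositional quantifiers (Theorem~\ref{thm:regular}). Hence the full logic is not contained in \hyltl, and the second question has a negative answer (Corollary~\ref{cor:dc}).

Not every formula is local, because $\U$ can count traces. Over finitely many propositions we characterise the whole logic on teams whose suffixes are all distinct, and we show that on arbitrary teams it is not contained in \hqptl{} (Theorem~\ref{thm:finite}).

We also show that the correspondence with $\BC{\forall\hyltl}$ holds well beyond the left-downward closed fragment (Theorem~\ref{thm:onesided}). No restriction on $\G$ is needed. It suffices that each $\U$ has a downward closed left argument, or a downward or upward closed right argument. If one inequality in the semantics of $\U$ is changed, this correspondence holds for all formulae.

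\section{Preliminaries}

Let $\ap$ be a nonempty, at most countable set of propositions. A \emph{trace} is an element of $(2^{\ap})^\omega$, and a \emph{team} is a set of traces. We write $t+i$ for the suffix $t[i,\infty]$ of $t$, and $\Suf(T)$ for the set of all suffixes of traces in $T$. For $P\subseteq\ap$, the projection $t\proj P$ intersects every letter of $t$ with $P$, and $T\proj P\dfn\{t\proj P\mid t\in T\}$. The formulae of \full{} are given by
\[
\varphi::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\X\varphi\mid\G\varphi\mid\varphi\U\varphi\mid\cneg\varphi ,
\]
where $p\in\ap$. Those without $\cneg$ are the \LTL-formulae.

Below, $f$ and $f'$ map traces to nonempty subsets of $\N$. For $f$ defined on $T$, put $T[f]\dfn\{t+i\mid t\in T,\ i\in f(t)\}$. A trace $t\in T$ \emph{moves} if $f(t)\neq\{0\}$. Let $T'$ be the set of moving traces. For $f'$ defined on $T'$ we write $f'<f$ if, for all $t\in T'$,
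\begin{equation}\label{eq:min}
\min f'(t)\leq\min f(t)
\end{equation}
and, when $f(t)$ is finite, all elements of $f'(t)$ are smaller than $\max f(t)$. If $T'\neq\emptyset$, the \emph{intermediate teams} of $f$ are the teams $T'[f']$ with $f'<f$. If $T'=\emptyset$, there are none. The semantics of~\cite{KSV23,KSV24} now reads as follows.

\begin{definition}[Lax semantics]
For a team $T$ and a literal $l$,
\begin{align*}
T&\models l &&\Leftrightarrow\quad t\models l\text{ for all }t\in T\\
T&\models\varphi\wedge\psi &&\Leftrightarrow\quad T\models\varphi\text{ and }T\models\psi\\
T&\models\varphi\vee\psi &&\Leftrightarrow\quad T=T_1\cup T_2\text{ for some }T_1\models\varphi\text{ and }T_2\models\psi\\
T&\models\cneg\varphi &&\Leftrightarrow\quad T\not\models\varphi\\
T&\models\X\varphi &&\Leftrightarrow\quad \{t+1\mid t\in T\}\models\varphi\\
T&\models\G\varphi &&\Leftrightarrow\quad T[f]\models\varphi\text{ for all }f\\
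T&\models\varphi\U\psi &&\Leftrightarrow\quad \text{for some $f$, $T[f]\models\psi$ and}\\
&&&\phantom{{}\Leftrightarrow{}}\quad\text{every intermediate team of $f$ satisfies $\varphi$.}
\end{align*}
A function $f$ as in the last clause is called a \emph{witness}.
\end{definition}

A formula is \emph{downward} (\emph{upward}) \emph{closed} if its truth is inherited by subteams (superteams). It is \emph{flat} if it holds in a team exactly when it holds in all singleton subteams. By~\cite{KSV23}, a team satisfies an \LTL-formula if and only if all its traces do so classically. Moreover, all formulae of $\teamltl(\clor)$ are downward closed, where this logic extends \LTL{} by $\varphi\clor\psi\dfn\cneg(\cneg\varphi\wedge\cneg\psi)$.

We put $\top\dfn p\vee\neg p$, $\bot\dfn p\wedge\neg p$ and $\F\varphi\dfn\top\U\varphi$. Only the empty team satisfies $\bot$. For $\alpha\in\LTL$, the formula $\exists\alpha$ is $\cneg$ applied to the negation normal form of $\neg\alpha$; it says that some trace satisfies $\alpha$. As in~\cite{Luck}, $\E\varphi\dfn\varphi\vee\top$ says that some subteam satisfies $\varphi$.

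\begin{definition}[Locality]
A formula $\varphi$ is \emph{local} if there is a finite $P\subseteq\ap$ such that any two teams with the same projection to $P$ agree on $\varphi$. The set of local formulae is denoted by $\text{local--}\full$.
\end{definition}

A set of traces is \emph{$\omega$-regular over} a finite set $P$ if it has the form $\{t\mid t\proj P\in L\}$ for an $\omega$-regular language $L\subseteq(2^P)^\omega$. The logic \QPTL{} extends \LTL{} by quantifiers over propositions. Its formulae with free propositions in $P$ define exactly the sets that are $\omega$-regular over $P$~\cite{SVW}.

\begin{definition}[One-variable hyperlogics]
The sentences of $\forall\hyltl$ and $\forall\hqptl$ have the form $\forall\pi.\alpha$, where $\alpha$ is a formula of \LTL{} or \QPTL, respectively. Such a sentence holds in $T$ if every $t\in T$ satisfies $\alpha$. The closure of a logic $\mathcal L$ under classical $\wedge$ and $\vee$ is $\PBC{\mathcal L}$, and its closure under classical $\wedge$, $\vee$ and $\neg$ is $\BC{\mathcal L}$.
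\end{definition}

We write $\mathcal L\equiv\mathcal L'$ if the two logics define the same classes of teams. Of the full logics \hyltl{} and \hqptl{} we need only two immediate facts.

\begin{remark}\label{rem:hyper}
Every sentence of \hyltl{} or \hqptl{} is local. On a singleton team all trace variables take the same value. Hence the set of traces $t$ such that $\{t\}$ satisfies a given sentence is \LTL-definable in the case of \hyltl, and $\omega$-regular in the case of \hqptl.
\end{remark}

We will use the following description of the intermediate teams throughout. For nonempty $J\subseteq\N$ and $f$ defined on $T$, let
\begin{gather*}
B(J)\dfn\{i\mid i<j\text{ for some }j\in J\},\qquad C(J)\dfn\{i\in B(J)\mid i\leq\min J\},\\
B_f\dfn\{t+i\mid t\in T,\ i\in B(f(t))\}.
\end{gather*}
The set $C(J)$ is an initial segment of $\N$, and it is nonempty unless $J=\{0\}$.

\begin{proposition}\label{prop:until}
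If some trace moves, the intermediate teams of $f$ are exactly those $S\subseteq B_f$ that contain, for each moving $t$, some $t+i$ with $i\in C(f(t))$. If $\varphi$ is downward closed and $\emptyset\models\varphi$, then an arbitrary $f$ is a witness for $\varphi\U\psi$ if and only if $T[f]\models\psi$ and $B_f\models\varphi$.
\end{proposition}
\begin{proof}
We have $f'<f$ if and only if each $f'(t)$ is a subset of $B(f(t))$ that meets $C(f(t))$. So every intermediate team has the stated form. Conversely, such an $S$ is obtained from $f'(t)\dfn\{i\in B(f(t))\mid t+i\in S\}$. The second claim follows, since $B_f$ is the largest intermediate team if some trace moves, and is empty otherwise.\qed
\end{proof}

In Section~\ref{sec:ltl} we also treat a \emph{variant semantics}, in which \eqref{eq:min} is replaced by $\min f'(t)<\min(f(t)\setminus\{0\})$. It is suggested by the intuition in~\cite{KSV23} that a lax team contains unboundedly many copies of each trace. Proposition~\ref{prop:until} holds for the variant if, for $J\neq\{0\}$, we read $C(J)$ as $\{i\mid i<\min(J\setminus\{0\})\}$. By induction, the two semantics therefore agree on left-downward closed formulae. The variant is meant only where we say so.

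\section{Correspondence between TeamLTL and HyperLTL}\label{sec:ltl}

We first extend the correspondence of~\cite{KSV24} while keeping its hyperlogic fixed. In place of normal forms we track the set of types realised in a team, as is done for modal team logics in~\cite{HLSV,KMSV}.

\begin{definition}[One-sided formulae]
A formula is \emph{one-sided} if, in each of its subformulae $\psi\U\theta$, the formula $\psi$ is downward closed, or $\theta$ is downward closed, or $\theta$ is upward closed.
\end{definition}

All left-downward closed formulae are one-sided. So are all formulae whose only temporal operators are $\X$, $\F$ and $\G$.

Let $\Gamma$ be a finite partition of the set of all traces, and let $\Gamma(T)$ be the set of blocks that meet $T$. We say that $\Gamma$ \emph{determines} $\varphi$ if the truth of $\varphi$ in $T$ depends only on $\Gamma(T)$. Every refinement of $\Gamma$ then determines $\varphi$ too. Suppose that $\Gamma$ determines $\varphi$ and $T\models\varphi$. If $\varphi$ is downward closed and $\Gamma(S)\subseteq\Gamma(T)$, then $S\models\varphi$, since $S$ meets the same blocks as a subteam of $T$. If $\varphi$ is upward closed and $\Gamma(S)\supseteq\Gamma(T)$, then $S\models\varphi$, since $\Gamma(S)=\Gamma(S\cup T)$.

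\begin{proposition}\label{prop:det}
If $\varphi$ is determined by a finite partition into \LTL-definable sets, then it is expressible in $\BC{\forall\hyltl}$. If it is also satisfiable and downward closed, then it is expressible in $\PBC{\forall\hyltl}$. The same holds for partitions into $\omega$-regular sets and $\forall\hqptl$.
\end{proposition}
\begin{proof}
Identify each block with a formula defining it. Then $\varphi$ is equivalent to the disjunction, over all $Z=\Gamma(T)$ with $T\models\varphi$, of
\[
\Big(\forall\pi.\bigvee_{\gamma\in Z}\gamma\Big)\wedge\bigwedge_{\gamma\in Z}\neg\forall\pi.\neg\gamma .
\]
If $\varphi$ is satisfiable and downward closed, the disjunction is nonempty and the negated conjuncts can be dropped.\qed
\end{proof}

For a trace $t$ and $J\subseteq\N$, put $t+J\dfn\{t+i\mid i\in J\}$. For nonempty $J$, the \emph{profile} of $(t,J)$ is the triple
\[
\big(\Gamma(t+J),\ \Gamma(t+B(J)),\ \Gamma(t+C(J))\big).
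\]
Let $\Delta(t)$ be the set of the profiles of all pairs $(t,J)$.

\begin{proposition}\label{prop:profile}
If the blocks of $\Gamma$ are \LTL-definable, then so is the set $\{t\mid\rho\in\Delta(t)\}$ for every triple $\rho$. This holds for both readings of $C$.
\end{proposition}
\begin{proof}
Given $t$ and $J$, let $J_0\subseteq J$ consist of the least two elements of $J$ (or its only element), the greatest element if there is one, and one position for each block in $\Gamma(t+J)$. Then $|J_0|\leq|\Gamma|+3$. If $J$ is finite, $J_0$ gives the same profile as $J$. If $J$ is infinite, choose a block $\gamma$ with $t+i\in\gamma$ for infinitely many $i\in J$. Then $J_0\cup\{i>\max J_0\mid t+i\in\gamma\}$ gives the same profile as $J$.

Thus the quantifier over $J$ can be replaced by boundedly many quantifiers over positions and a disjunction over $\gamma$. The set in question is therefore first-order definable over $(\N,<)$. Every such set is \LTL-definable~\cite{Kamp,GPSS}.\qed
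\end{proof}

\begin{theorem}\label{thm:onesided}
$\text{one-sided--}\full\equiv\BC{\forall\hyltl}$. Under the variant semantics, $\full\equiv\BC{\forall\hyltl}$.
\end{theorem}
\begin{proof}
A sentence of $\BC{\forall\hyltl}$ becomes an equivalent one-sided formula when we replace $\forall\pi.\alpha$ by $\alpha$, and the outer connectives $\neg,\vee$ by $\cneg,\clor$.

For the converse we show by induction that each formula in question is determined by a finite partition into \LTL-definable sets; then Proposition~\ref{prop:det} applies. Literals, $\wedge$ and $\cneg$ are immediate. In the other cases, let $\Gamma$ determine the immediate subformulae.

The formula $\psi\vee\theta$ is determined by $\Gamma$. Indeed, if $T=T_1\cup T_2$ and $\Gamma(S)=\Gamma(T)$, then the teams $S_i\dfn S\cap\bigcup\Gamma(T_i)$ cover $S$ and satisfy $\Gamma(S_i)=\Gamma(T_i)$. For $\X\psi$, partition the traces $t$ by the block of $t+1$. For $\G\psi$, partition them by $\Gamma(t+\N)$. This suffices because the sets $\Gamma(T[f])$ are exactly the subsets of $\bigcup_{t\in T}\Gamma(t+\N)$ that meet $\Gamma(t+\N)$ for every $t\in T$.

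For $\psi\U\theta$, partition the traces by $\Delta(t)$. The blocks are \LTL-definable by Proposition~\ref{prop:profile}. Suppose that $T$ and $S$ realise the same values of $\Delta$, and let $f$ be a witness on $T$. For each $s\in S$ choose a finite family $\mathcal J_s$ such that the profiles of $(s,J)$ for $J\in\mathcal J_s$ are exactly the profiles of $(t,f(t))$ for those $t\in T$ with $\Delta(t)=\Delta(s)$. Define $g$ on $S$ by the first applicable rule.
\begin{enumerate}
\item If $\psi$ is downward closed or the variant semantics is used, $g(s)\dfn\bigcup\mathcal J_s$.
\item If $\theta$ is upward closed, $g(s)\dfn\{0\}\cup\bigcup\mathcal J_s$.
\item If $\theta$ is downward closed, $g(s)$ is a member $J\neq\{0\}$ of $\mathcal J_s$ with least $C(J)$. If there is no such member, $g(s)\dfn\{0\}$.
\end{enumerate}
The set $\Gamma(S[g])$ respectively equals, includes, or is included in $\Gamma(T[f])$. Hence $S[g]\models\theta$. In all cases $\Gamma(B_g)\subseteq\Gamma(B_f)$.

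Let $V$ be an intermediate team of $g$. Then $B_g\neq\emptyset$, so some trace moves under $f$, and $B_f\models\psi$. If $\psi$ is downward closed, $V\models\psi$ follows from $\Gamma(V)\subseteq\Gamma(B_f)$. In the remaining cases, whenever $\mathcal J_s$ has a member $J\neq\{0\}$, the trace $s$ moves under $g$ and $C(g(s))\subseteq C(J)$. Consequently $\Gamma(V)$ meets $\Gamma(t+C(f(t)))$ for every moving $t\in T$. By Proposition~\ref{prop:until}, $B_f\cap\bigcup\Gamma(V)$ is an intermediate team of $f$. It meets the same blocks as $V$, so $V\models\psi$. Thus $g$ is a witness on $S$.\qed
\end{proof}

The partitions obtained in this proof, Proposition~\ref{prop:det}, and the equivalence $\teamltl(\clor)\equiv\PBC{\forall\hyltl}$ of~\cite{KSV24} give the following.

\begin{corollary}
Every satisfiable, downward closed, one-sided formula is expressible in $\teamltl(\clor)$. Under the variant semantics one-sidedness is not needed.
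\end{corollary}

From now on we use only the original semantics. There, Theorem~\ref{thm:onesided} can fail as soon as the right argument of one $\U$ is the conjunction of a downward closed and an upward closed formula.

\begin{example}\label{ex:nonlocal}
Let $\ap$ be infinite, let $p,q,r,s$ be distinct propositions, and put
\begin{gather*}
\varphi\dfn(\exists p)\U\big((q\vee r)\wedge\exists q\wedge\exists r\big),\\
t\dfn\{p\}\{q\}\{r\}\emptyset^\omega,\qquad t'\dfn\{p,s\}\{q\}\{r\}\emptyset^\omega .
\end{gather*}
The team $\{t,t'\}$ satisfies $\varphi$, with the witness $f(t)=\{1\}$, $f(t')=\{2\}$, because every intermediate team contains $t$. On $\{t\}$ the right argument forces $f(t)=\{1,2\}$. Then $\{t+1\}$ is an intermediate team, so $\{t\}\not\models\varphi$. As $s$ can be chosen outside any given finite set, $\varphi$ is not local.
\end{example}

The arXiv version of~\cite{KSV23} states in its Proposition~4 that all formulae of \full{} are local. The example shows that this requires a restriction on the formulae or a change of semantics. The correspondences of~\cite{KSV24} are not affected.

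\section{Definability in TeamLTL with the Boolean Negation}\label{sec:def}

We now develop Example~\ref{ex:nonlocal} into a definition of every $\omega$-regular property. We first count traces, then measure distances between suffixes, and finally use distances to record the states of an automaton.

Fix a finite nonempty $P\subseteq\ap$. All formulae in this section use only propositions from $P$, but traces range over $\ap$. Let $\nm x\in\N\cup\{\infty\}$ be the number of distinct suffixes of $x\proj P$. We use two facts without further mention: $\nm{x+i}\geq\nm x-i$, and if $\nm x>j$, then $x,x+1,\dots,x+j$ are pairwise distinct.

For each $m$, the traces with $\nm x\leq m$ have only finitely many projections to $P$. Each of these is ultimately periodic, and so is described by an \LTL-formula. Hence every set of such traces that depends only on the projection is \LTL-definable. In particular, there is an \LTL-formula $R_m$ expressing $\nm x>m$.

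\begin{proposition}\label{prop:count}
For each $n\in\N$ there is a formula $\most_n$ that holds in $T$ if and only if $|T|\leq n$ and $\nm x\geq3$ for all $x\in T$.
\end{proposition}
\begin{proof}
We first recall an argument of Morse and Hedlund~\cite{MH}. Let $c_i$ be the number of factors of length $i$ of $x\proj P$, so that $1=c_0\leq c_1\leq c_2\leq\nm x$. If $c_{i+1}=c_i$, then every factor of length $i$ has a unique continuation, and $\nm x=c_i$. Hence $\nm x\geq3$ if and only if $c_2\geq3$.

Identify a word of length two over $2^P$ with the \LTL-formula saying that the projection begins with it. For distinct such words $\alpha,\beta,\gamma$ put
\begin{align*}
\lambda_{\alpha\beta\gamma}&\dfn\alpha\wedge\big(\alpha\U(\beta\wedge((\alpha\vee\beta)\U\gamma))\big),\\
\tau_{\alpha\beta\gamma}&\dfn(\exists\alpha)\U\big((\beta\vee\gamma)\wedge\exists\beta\wedge\exists\gamma\big).
\end{align*}
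The first formula says that $\alpha,\beta,\gamma$ are, in this order, the first three factors of length two to appear. So $\nm x\geq3$ if and only if $x$ satisfies some $\lambda_{\alpha\beta\gamma}$.

Suppose $T\models\lambda_{\alpha\beta\gamma}$. We claim that $T\models\tau_{\alpha\beta\gamma}$ if and only if $|T|\geq2$. If $|T|\geq2$, send one trace to its first $\gamma$ and all others to their first $\beta$. Each of the latter contributes a suffix satisfying $\alpha$ to every intermediate team, so this is a witness. If $T=\emptyset$, the right argument fails. If $T=\{t\}$, let $i$ be the position of the first $\beta$. The right argument forces $\min f(t)\geq i$, and forces $f(t)$ to contain a position greater than $i$. Thus $i\in C(f(t))$, and the intermediate team $\{t+i\}$ violates $\exists\alpha$.

Let $\most_1$ be the $\clor$-disjunction of all formulae $\lambda_{\alpha\beta\gamma}\wedge\cneg\tau_{\alpha\beta\gamma}$. Finally, put $\most_0\dfn\bot$ and, for $n\geq1$, $\most_{n+1}\dfn\most_n\vee\most_1$.\qed
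\end{proof}

The next two propositions depend on a parameter $N\geq5$. Call a trace $x$ \emph{rich} if $\nm x>2N+3$. If $T$ consists of rich traces and $|B_f|\leq1$, then either no trace moves and $T[f]=T$, or exactly one trace $z$ moves and $f(z)$ is $\{1\}$ or $\{0,1\}$. In the latter case
\begin{equation}\label{eq:step}
(T\setminus\{z\})\cup\{z+1\}\subseteq T[f]\subseteq T\cup\{z+1\}.
\end{equation}

\begin{proposition}\label{prop:distance}
For $1\leq d\leq N$ and $3\leq e\leq N$ there are formulae $\pair_d$ and $\tri_e$ such that, for all teams $T$,
\begin{align*}
T\models\pair_d&\iff\text{for some $y$, the traces $y$, $y+d$ are rich and lie in $T$,}\\
T\models\tri_e&\iff\text{for some $y$, the traces $y$, $y+1$, $y+e$ are rich and lie in $T$.}
\end{align*}
\end{proposition}
\begin{proof}
For $0\leq m\leq N$ put
\[
\seg_m\dfn\big(R_3\wedge\most_m\wedge\cneg\E(\cneg\most_1\wedge\X\most_1)\big)\U\most_1 .
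\]
In the presence of $R_3$, the third conjunct says that $x\mapsto x+1$ is injective on the team. The left argument is downward closed and true in $\emptyset$, so by Proposition~\ref{prop:until} it is simply a condition on $B_f$. Note that $\emptyset\models\seg_m$.

We claim that a nonempty team $T$ of rich traces satisfies $\seg_m$ if and only if $T\subseteq\{y,\dots,y+m\}$ for some $y\in T$. Given such a $y$, the function $f(y+i)\dfn\{m-i\}$ is a witness. Conversely, let $f$ be a witness. As $|B_f|\leq m$, each $f(t)$ has a maximum $k_t\leq m$. Choose $y\in T$ with $k_y$ largest. Since $T[f]$ is a singleton, $t+k_t=y+k_y$ for every $t\in T$. Applying injectivity on $B_f$ a total of $k_t$ times gives $t=y+(k_y-k_t)$. This proves the claim.

If $u$ is rich, then $\{u,\dots,u+(d-1)\}$ cannot contain both a trace $y$ and $y+d$, because $u,\dots,u+(2d-1)$ are distinct. Therefore
\[
\sigma_d\dfn R_{2N+3}\wedge\seg_d\wedge\cneg\seg_{d-1}
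\]
holds in $T$ exactly if $T$ consists of rich traces and $\{y,y+d\}\subseteq T\subseteq\{y,\dots,y+d\}$ for some $y$. Put $\pair_d\dfn\E\sigma_d$ and
\[
\tri_e\dfn\E\big(\sigma_e\wedge\most_3\wedge\cneg\most_2\wedge(\most_1\U(\most_2\wedge\seg_{e-1}))\big).
\]
The first three conjuncts describe the teams $T=\{y,y+i,y+e\}$ of rich traces with $0<i<e$. We check that the last conjunct then holds exactly if $i=1$. If $i=1$, send $y$ to $y+1$ and leave the other traces in place. Conversely, let $f$ be a witness. Since $|T[f]|\leq2$, some $z$ moves, and \eqref{eq:step} gives $z+1\in T[f]=T\setminus\{z\}$. We have $z\neq y+e$, because $y+(e+1)\notin T$. We have $z\neq y+i$, because $\{y,y+e\}\not\models\seg_{e-1}$. So $z=y$ and $i=1$.\qed
\end{proof}

Call a set $L$ of traces \emph{flatly definable} if some formula $\varphi_L$ holds in exactly the teams $T\subseteq L$. The sets definable in \LTL{} over $P$ are flatly definable. Flatly definable sets are closed under intersection, by $\wedge$, and under $L\mapsto\{x\mid x+1\in L\}$, by $\X$. They are also closed under complement, by $\cneg\E(\varphi_L\wedge\cneg\bot)$; compare~\cite{Luck}.

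Proposition~\ref{prop:distance} asserts that certain traces are present in a team. We also need to say that the team contains a trace of which certain suffixes are \emph{absent}. To do so we mark that trace by adding its first proper suffix to the team. Call a team $A$ \emph{sparse} if every $x\in A$ satisfies $\nm x>2N+4$ and $x+1,x+2\notin A$. The \emph{pattern} of $x$ in $A$ is the set $\{e\in[3,N]\mid x+e\in A\}$.

\begin{proposition}\label{prop:pattern}
Let $L$ be flatly definable and $D\subseteq[3,N]$. There is a formula $\pat_{L,D}$ that holds in a sparse team $A$ if and only if some $x\in A\cap L$ has pattern $D$ in $A$.
\end{proposition}
\begin{proof}
Put
\[
\pat_{L,D}\dfn(\most_1\wedge\varphi_L)\U\Big(\pair_1\wedge\bigwedge_{e\in D}\tri_e\wedge\bigwedge_{e\in[3,N]\setminus D}\cneg\tri_e\Big).
\]
Since $A\not\models\pair_1$, any witness has $B_f=\{z\}$ for some $z\in A\cap L$. Consider any $f$ with $B_f=\{z\}$ and $A[f]\models\pair_1$. By \eqref{eq:step}, all traces in $A[f]$ are rich. If $y,y+1\in A[f]$, then by sparseness one of these two traces is $z+1$. It is not $y$, because $z+2\notin A[f]$. So $y+1=z+1$, and $y+e=z+e$ for all $e\in[3,N]$. The trace $z+e$ differs from $z$ and $z+1$, so it lies in $A[f]$ exactly if it lies in $A$. Hence $A[f]\models\tri_e$ if and only if $z+e\in A$.

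It follows that the trace moved by a witness has pattern $D$. Conversely, if $z\in A\cap L$ has pattern $D$, then $f(z)\dfn\{0,1\}$, with no other trace moving, is a witness.\qed
\end{proof}

Consider a complete deterministic automaton over $2^P$ with a finite set of states $Q$. Let $\delta(q,x,i)$ be the state reached from $q$ on the first $i$ letters of $x\proj P$. For $H\subseteq Q$ and a set $K$ of traces, define
\[
\All(q,H,K)\dfn\{x\mid\text{for all $i$, if $\delta(q,x,i)\in H$ then $x+i\in K$}\}.
\]
This is an automaton connective in the style of~\cite{Wolper,VW}. We define it by coding states in a single sparse set of positions, a device used for monadic logic by Thomas~\cite{Thomas}. Two further difficulties arise here. A team does not distinguish positions that have the same suffix, so we record sets of states. Also, a team of suffixes does not remember where the original trace began, so the start has to be marked.

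\begin{proposition}\label{prop:all}
If $K$ is flatly definable and membership in $K$ depends only on the projection to $P$, then the same is true of $\All(q_0,H,K)$ for all $q_0\in Q$ and $H\subseteq Q$.
\end{proposition}
\begin{proof}
Let $I(x)\dfn\{q\mid x\in\All(q,H,K)\}$. This set depends only on $x\proj P$. Put
\[
\ell\dfn5+2^{|Q|},\qquad k\dfn2\ell+1,\qquad N\dfn4k,\qquad M\dfn2N+4,
\]
and call $x$ \emph{small} if $\nm x\leq M+N$. The \emph{codes} are the numbers $4,6,7,\dots,\ell$. Let $I_4\dfn\{q_0\}$, and let $I_6,\dots,I_\ell$ list the subsets of $Q$. A \emph{label} of a team $A$ is a pair $(x,c)$ such that $c$ is a code and $x,x+c\in A$. We call $A$ a \emph{certificate} if the following conditions hold.
\begin{enumerate}
\item[(C1)] $|A|\geq3$, and every $x\in A$ satisfies $\nm x>M$ and $x+e\notin A$ for $e\in\{1,2,3,5\}$.
\item[(C2)] Every label $(x,c)$ satisfies (a) or (b):
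\begin{enumerate}
\item[(a)] $x$ is small and $I_c\subseteq I(x)$;
\item[(b)] there is a label $(x+d,c')$ with $3\leq d\leq N-c'$ such that, for every $q\in I_c$, we have $\delta(q,x,d)\in I_{c'}$, and $x+i\in K$ for all $i<d$ with $\delta(q,x,i)\in H$.
\end{enumerate}
\end{enumerate}

\emph{Step 1: some formula $\cert$ holds in exactly the certificates.}
Condition (C1) is expressed by $R_M\wedge\cneg\most_2\wedge\bigwedge_{e\in\{1,2,3,5\}}\cneg\pair_e$, and it implies that $A$ is sparse. The pattern $D$ of $x\in A$ determines the labels $(x,c)$, as well as the labels $(x+d,c')$ with $3\leq d\leq N-c'$. So for each $D$ there is a set $L_D$, independent of $A$, such that a trace $x\in A$ with pattern $D$ has a label violating (C2) exactly if $x\in L_D$. This set is a Boolean combination of \LTL-definable sets and sets $\{x\mid x+i\in K\}$, and hence is flatly definable. Given (C1), condition (C2) is expressed by $\bigwedge_D\cneg\pat_{L_D,D}$.

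\emph{Step 2: every label $(x,c)$ of a certificate satisfies $I_c\subseteq I(x)$.}
We show by induction on $i$, for all labels at once, that $q\in I_c$ and $\delta(q,x,i)\in H$ imply $x+i\in K$. This is immediate in case (a), and in case (b) when $i<d$. In case (b) with $i\geq d$, apply the induction hypothesis to $i-d$, the label $(x+d,c')$ and the state $\delta(q,x,d)$.

\emph{Step 3: if $t$ is not small and $q_0\in I(t)$, then some certificate $A\subseteq\Suf(\{t\})$ contains $t$, $t+4$ and $t+k$.}
Let $n\in\N\cup\{\infty\}$ be the number of distinct suffixes of $t$ itself. Then $n\geq\nm t$, and the traces $t+i$ with $i<n$ are distinct. Write $h_j\dfn t+jk$, and call $j\in\N$ \emph{used} if $(j+1)k\leq n$ and $\nm{h_j}>M+k$. Both $0$ and $1$ are used. Let $c_0\dfn4$, and for $j\geq1$ let $c_j\geq6$ be the code with $I_{c_j}=I(h_j)$. Put
\[
A\dfn\{h_j,\ h_j+c_j\mid j\text{ is used}\}.
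\]
Since $2\ell<k$ and $(j+1)k\leq n$ for used $j$, we have $y,y+e\in A$ with $1\leq e\leq\ell$ only when $(y,e)=(h_j,c_j)$ for a used $j$. So (C1) holds, and these pairs are the only labels. Each of them satisfies $I_{c_j}\subseteq I(h_j)$, which gives (a) if $h_j$ is small.

Suppose that $j$ is used and $h_j$ is not small. We find a used $j'\geq1$ with $h_{j'}=h_j+d$ and $k\leq d<3k$. If $(j+2)k\leq n$, take $j'=j+1$. Otherwise $n$ is finite, $k\leq n-jk<2k$, and $t+n=t+s$ for some $s<n$. The trace $t+s$ has $n-s$ distinct suffixes, so
\[
n-s\geq\nm{t+n}\geq\nm{h_j}-2k>2k.
\]
Let $j'$ be the least positive integer with $j'k\geq s$. Then $j'k\leq s+k$, and so $(j'+1)k\leq n$. Moreover $h_{j'}=h_j+d$ for $d\dfn(n-jk)+(j'k-s)$, and $k\leq d<3k$. In both cases $\nm{h_{j'}}>M+N-3k=M+k$, so $j'$ is used. Now $d+c_{j'}\leq N$, and $q\in I(h_j)$ implies $\delta(q,h_j,d)\in I(h_{j'})=I_{c_{j'}}$. The requirement on $K$ follows from $I_{c_j}\subseteq I(h_j)$. Thus (b) holds.

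\emph{Step 4: if $t$ is not small, then $q_0\in I(t)$ if and only if $\{t\}$ satisfies}
\[
\chi\dfn\most_4\U\big(\most_2\wedge\pair_4\wedge(\pair_4\U\cert)\big).
\]
The left argument $\most_4$ says that $f(t)\subseteq[0,4]$, and then $\most_2\wedge\pair_4$ says that $f(t)=\{0,4\}$. So $\{t\}\models\chi$ if and only if $T\dfn\{t,t+4\}$ satisfies $\pair_4\U\cert$.

If $q_0\in I(t)$, take $A$ from Step~3 and put $f(x)\dfn\{i\mid x+i\in A\}$ for $x\in T$. Then $T[f]=A$, both traces move, and $0\in f(x)$ for both. Every intermediate team therefore includes $T$ and satisfies $\pair_4$.

Conversely, let $f$ be a witness and $A\dfn T[f]$. Since $|A|\geq3$, some trace moves. In fact both move, since otherwise there is a singleton intermediate team, which violates $\pair_4$. The teams $\{t+1,t+4\}$ and $\{t,t+5\}$ also violate $\pair_4$, so they are not intermediate. Hence $1\notin C(f(x))$ for both $x\in T$, which means that $0\in f(x)$ or $f(x)=\{1\}$. If both sets were $\{1\}$, then $|A|=2$. If exactly one were $\{1\}$, then $A$ would contain $t+1$ and $t+4$, or $t$ and $t+5$. Each of these contradicts (C1). So $t,t+4\in A$, and Step~2 applied to the label $(t,4)$ gives $q_0\in I(t)$.

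Finally, let $\mu$ be an \LTL-formula saying that $x$ is not small or $q_0\in I(x)$. By Step~4, the formula
\[
\mu\wedge\cneg\E\big(R_{M+N}\wedge\most_1\wedge\cneg\bot\wedge\cneg\chi\big)
\]
holds in exactly the subsets of $\All(q_0,H,K)$.\qed
\end{proof}

\begin{theorem}\label{thm:regular}
If $L$ is $\omega$-regular over $P$, then there is a \full-formula with propositions in $P$ that holds in exactly the teams $T\subseteq L$.
\end{theorem}
\begin{proof}
By McNaughton's theorem~\cite{McN}, every $\omega$-regular language is recognised by a deterministic Muller automaton. Let $q_0$ be the initial state of such an automaton for $L$. Then $L$ is a Boolean combination of the sets $L_r$ of traces whose run visits the state $r$ infinitely often. Let $K_q$ be the complement of $\All(q,\{r\},\emptyset)$. It consists of the traces whose run from $q$ visits $r$ at least once. Hence
\[
L_r=\bigcap_{q\in Q}\All(q_0,\{q\},K_q).
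\]
The claim follows from two applications of Proposition~\ref{prop:all} and the closure of flatly definable sets under Boolean operations.\qed
\end{proof}

\begin{corollary}\label{cor:dc}
Some local and flat, and hence satisfiable and downward closed, formula of \full{} is expressible neither in \hyltl{} nor in $\teamltl(\clor)$.
\end{corollary}
\begin{proof}
The property that $p$ holds at every even position is $\omega$-regular but not \LTL-definable~\cite{Wolper}. Apply Theorem~\ref{thm:regular} to it. On singleton teams both logics define only \LTL-definable sets, by Remark~\ref{rem:hyper} and Theorem~\ref{thm:onesided}.\qed
\end{proof}

\section{Correspondence between TeamLTL and HyperQPTL}

It remains to prove a matching upper bound. We first treat teams in which suffixes never coincide, and then use locality to reduce to that case. As before, $P$ is a finite nonempty set of propositions.

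Call a team $T$ \emph{free} if the traces $t+i$ are distinct for distinct pairs $(t,i)\in T\times\N$. For free $T$, let $\mathfrak S(T)$ be the structure with universe $\Suf(T)$ in which $x\leq y$ means that $y$ is a suffix of $x$, and which has a predicate $\{x\mid x\models p\}$ for each $p\in P$. It is a disjoint union of $\omega$-words, with one component $t\proj P$ for each $t\in T$. We write MSO for monadic second-order logic.

\begin{proposition}\label{prop:mso}
For each \full-formula $\varphi$ with propositions in $P$ there is an MSO-sentence $\Phi$ such that, for all free $T$, we have $T\models\varphi$ if and only if $\mathfrak S(T)\models\Phi$.
\end{proposition}
\begin{proof}
By induction on $\varphi$ we construct an MSO-formula, independent of $T$, that expresses $X\models\varphi$ for $X\subseteq\Suf(T)$. This suffices, since $T$ is the set of minimal elements. Literals, $\wedge$, $\vee$, $\cneg$ and $\X$ translate directly. For $\G$, note that the teams $X[f]$ are the subsets of $\Suf(X)$ that contain a suffix of each $x\in X$.

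For $\U$ we must replace the quantifier over functions by set quantifiers. As $T$ is free, we may identify $f(x)$ with the set $x+f(x)$ of elements of $\mathfrak S(T)$. Given sets $A$, $B$ and $Y$, let $a(x)$ be the least element $z\geq x$ of $A$, if there is one, and define for $x\in X$
\[
g(x)\dfn\begin{cases}
\{a(x)\}&\text{if }x\in Y,\\
\{z\in A\mid x\leq z\text{, and $y\in B$ whenever }x\leq y<z\}&\text{otherwise.}
\end{cases}
\]
The relation $z\in g(x)$ is first-order definable from $A$, $B$ and $Y$. By Proposition~\ref{prop:until} and the induction hypothesis, MSO can therefore say that, for some $A$, $B$ and $Y$, all sets $g(x)$ are defined and nonempty and $g$ is a witness. We show that such sets exist whenever there is a witness $f$.

Take $A\dfn X[f]$, $B\dfn B_f$ and $Y\dfn\{x\in X\mid f(x)=\{a(x)\}\}$. On $Y$ the functions $f$ and $g$ agree. Let $x\in X\setminus Y$. All elements of $f(x)$ are at least $a(x)$, and one of them is greater than $a(x)$. Also $g(x)\supseteq f(x)\cup\{a(x)\}$. So $x$ moves under both functions. Its $C$-set under $g$ is the interval from $x$ to $a(x)$, which is included in its $C$-set under $f$. Finally, $X[g]=A$ and $B_g=B$: the inclusions from left to right hold by the definition of $g$, and the others because $f(x)\subseteq g(x)$ for all $x$. By Proposition~\ref{prop:until}, every intermediate team of $g$ is an intermediate team of $f$. Thus $g$ is a witness.\qed
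\end{proof}

The next fact is a standard instance of the composition method~\cite{Shelah}. We include the argument for completeness. Two cardinals \emph{agree up to $m$} if they are equal or both at least $m$.

\begin{proposition}\label{prop:comp}
For each MSO-sentence $\Phi$ there are $m\geq1$ and a finite partition of $(2^P)^\omega$ into $\omega$-regular languages with the following property. Two disjoint unions of $\omega$-words agree on $\Phi$ whenever, for each block, their numbers of components in that block agree up to $m$.
\end{proposition}
\begin{proof}
Formulate MSO with set variables only. The atoms say that $X\subseteq Y$, that all elements of $X$ satisfy $p$, and that $x\leq y$ for some $x\in X$ and $y\in Y$. The \emph{$r$-type} of a structure with $n$ set parameters is the set of formulae of quantifier rank at most $r$ that it satisfies. There are finitely many such types. We find $m(r,n)$ such that two unions have the same $r$-type if their numbers of components of each $r$-type agree up to $m(r,n)$.

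We can take $m(0,n)\dfn1$, since each atom says that something holds in all components or in some component. Let $m(r+1,n)\dfn e\cdot m(r,n+1)$, where $e$ is the number of $r$-types with $n+1$ parameters. Suppose that a new set is chosen in one of the two unions, and consider the components of a fixed $(r+1)$-type. The new set gives each of them an $r$-type. Any component of the same $(r+1)$-type in the other union can be expanded to any of these $r$-types.

If there are fewer than $m(r+1,n)$ such components, copy the $r$-types along a bijection. Otherwise some $r$-type is given to at least $m(r,n+1)$ of them. Copy each other $r$-type as often as it occurs, but at most $m(r,n+1)$ times, and give the frequent type to all remaining components. After doing this for every $(r+1)$-type, the numbers of components of each $r$-type agree up to $m(r,n+1)$. This completes the induction.

Now let $r$ be the rank of $\Phi$, put $m\dfn m(r,0)$, and partition the $\omega$-words by their $r$-types. Each block is MSO-definable, and so $\omega$-regular by B\"uchi's theorem~\cite{Buchi}.\qed
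\end{proof}

\begin{theorem}\label{thm:main}
Let $\ap$ be countably infinite. Then
\[
\text{local--}\full\equiv\BC{\forall\hqptl}.
\]
Moreover, the satisfiable downward closed local formulae are exactly as expressive as $\PBC{\forall\hqptl}$, and the flat local formulae are exactly as expressive as $\forall\hqptl$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:regular}, every sentence of $\forall\hqptl$ is equivalent to a formula of \full, which is then flat and local. Boolean combinations are translated with $\wedge$, $\clor$ and $\cneg$, which preserve locality. The first two also preserve downward closure and truth in the empty team.

Conversely, let $\varphi$ be local. Choose a finite $P$ that witnesses locality and contains the propositions of $\varphi$, and choose $s\in\ap\setminus P$. Propositions~\ref{prop:mso} and~\ref{prop:comp} give a number $m$ and a finite partition $\Gamma$ of the traces into sets that are $\omega$-regular over $P$. On free teams, the truth of $\varphi$ depends only on the number of traces in each block, up to $m$.

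Let $T$ be any team. Call two sequences in $\{0,1\}^\omega$ equivalent if they have a common suffix. Each equivalence class is countable, so there are continuum many classes of sequences that are not ultimately periodic. We can therefore choose pairwise inequivalent such sequences $w_{u,j}$ for $u\in T\proj P$ and $1\leq j\leq m$. Let $T^*$ consist of the traces obtained from $u$ by adding $s$ at the positions where $w_{u,j}$ is $1$.

The team $T^*$ is free and $T^*\proj P=T\proj P$. By locality, $T$ and $T^*$ agree on $\varphi$. Furthermore, $T^*$ has at least $m$ traces in each block of $\Gamma(T)$, and none in any other block. So $\Gamma$ determines $\varphi$ on all teams. Proposition~\ref{prop:det} now gives a sentence of $\BC{\forall\hqptl}$, and one of $\PBC{\forall\hqptl}$ if $\varphi$ is satisfiable and downward closed. If $\varphi$ is flat, it says that all traces lie in $\{t\mid\{t\}\models\varphi\}$. This set is a union of blocks and hence is $\omega$-regular.\qed
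\end{proof}

By Example~\ref{ex:nonlocal}, locality cannot be dropped from the theorem. By Remark~\ref{rem:hyper}, it excludes no formula that has a counterpart in \hqptl.

\begin{corollary}
Let $\ap$ be countably infinite. If a formula of \full{} is expressible in \hqptl, with any quantifier prefix, then it is expressible in $\BC{\forall\hqptl}$.
\end{corollary}

If $\ap$ is finite, every formula is trivially local, and counting becomes visible. For $\alpha\in\QPTL$ and $n\geq1$, let $\exists^{\geq n}\pi.\alpha$ say that at least $n$ traces of the team satisfy $\alpha$.

\begin{theorem}\label{thm:finite}
Let $\ap$ be finite.
\begin{enumerate}
\item On free teams, \full{} is exactly as expressive as the Boolean combinations of sentences $\exists^{\geq n}\pi.\alpha$ with $\alpha\in\QPTL$.
\item Some formula of \full{} is not equivalent to any sentence of \hqptl, even on singleton teams.
\end{enumerate}
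\end{theorem}
\begin{proof}
Take $P=\ap$. One direction of the first claim is given by Propositions~\ref{prop:mso} and~\ref{prop:comp}. For the other, note that $\nm t=\infty$ for all traces $t$ of a free team. So $\exists^{\geq n}\pi.\alpha$ is expressed by $\E(\varphi_L\wedge\cneg\most_{n-1})$, where $L$ is the set defined by $\alpha$ and $\varphi_L$ comes from Theorem~\ref{thm:regular}.

For the second claim consider $\G\F\most_1$. It holds in $\{t\}$ exactly if all suffixes of $t$ have a common suffix $x$ with $\nm x\geq3$. This means that $t$ is ultimately periodic with least period at least $3$. The traces that are ultimately periodic with period at most $2$ form an \LTL-definable set. If the formula were expressible in \hqptl{} on singletons, then by Remark~\ref{rem:hyper} the set of all ultimately periodic traces would be $\omega$-regular, and so would its complement. But every nonempty $\omega$-regular language contains an ultimately periodic word~\cite{Buchi}.\qed
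\end{proof}

\section{Conclusion}

We have compared asynchronous lax TeamLTL with unrestricted Boolean negation to hyperlogics. Over a countably infinite set of propositions, its local formulae correspond exactly to $\BC{\forall\hqptl}$, and the satisfiable downward closed ones among them to $\PBC{\forall\hqptl}$. These are the two equivalences of~\cite{KSV24} with $\omega$-regular properties in place of \LTL-definable ones. The original correspondence with $\BC{\forall\hyltl}$ extends to all one-sided formulae. The full logic corresponds to no fragment of \hyltl{} or \hqptl, and its downward closed fragment is strictly stronger than $\teamltl(\clor)$. All of this additional power is due to condition~\eqref{eq:min}, since it disappears under the variant semantics.

We have not characterised the non-local formulae on teams whose traces share suffixes. It is natural to ask whether, over finitely many propositions, \full{} expresses every MSO-property of the suffix graph of a team, with the team as a distinguished set. We have also not addressed whether locality of a formula is decidable.

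\end{document}
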